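# A BERNSTEIN INEQUALITY FOR MATRIX-VALUED TIME SERIES AND ROBUST ESTIMATION IN THE SPECTRAL NORM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang (2021) proved a Bernstein-type inequality, with a loss of $(\log n)^2$, for bounded real stationary processes whose functional dependence measures decay geometrically. We prove such an inequality for the largest eigenvalue of a sum of dependent random matrices, with no logarithmic loss relative to the independent case. Dependence is measured only through the matrix variance of the coupling differences. The inequality is maximal, has absolute constants, and involves an effective rank in place of the dimension. It requires neither stationarity nor a lower bound on the summands, and its dependence on the decay rate is optimal. This answers a question of Han and Li (2020). As an application, a matrix Huber estimator of the covariance matrix of a time series with four moments attains the spectral norm rate known for that estimator under independence.

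*Key words and phrases:* Effective rank, functional dependence measure, heavy tails, Huber estimation, matrix Bernstein inequality, spectral norm.

## 1. Introduction

High-dimensional observations $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ recorded over time are often both dependent and heavy tailed. Sample moments then concentrate poorly. A standard remedy is an estimating equation built from the function $\varphi_\kappa(x)=(x\wedge\kappa)\vee(-\kappa)$ of Huber (1964).

Zhang (2021) analyzed such estimators under the functional dependence measure of Wu (2005). The main tool is Theorem 1 of that paper. If $(X_i)$ is real, stationary and centered, $|X_i|\le M$, and its $L^2$ dependence measures $\delta_k$ satisfy $\|X_\cdot\|_2:=\sup_{m\ge0}\rho^{-m}\sum_{k\ge m}\delta_k<\infty$, then

$$
\mathbb P\Big(\sum_{i=1}^nX_i\ge x\Big)\le\exp\Big\{-\frac{x^2}{4C_1(n\|X_\cdot\|_2^2+M^2)+2C_2M(\log n)^2x}\Big\},\tag{1.1}
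$$

where $C_1,C_2$ depend on $\rho\in(0,1)$. This parallels the bound of Merlevède, Peligrad and Rio (2009) for mixing sequences. Xu et al. (2026) extended it to nonstationary processes, and removed the logarithm for truncated linear processes. Jirak (2026) obtained precise tail asymptotics in moderate deviation zones. These results are scalar. Applied entry by entry, they bound the error of a matrix estimate in the maximum norm, which gives good spectral norm bounds only under structural assumptions such as sparsity.

For independent data, the spectral norm is controlled directly by the matrix Bernstein inequality (Oliveira (2009), Tropp (2012)) and its effective rank versions (Hsu, Kakade and Zhang (2012), Minsker (2017)). Banna, Merlevède and Youssef (2016) extended the inequality to geometrically $\beta$-mixing matrices, and Han and Li (2020) to $\tau$-mixing matrices. Both bounds lose logarithmic factors in $n$. Such factors can be avoided for Markov chains with a spectral gap or uniform ergodicity; see Neeman, Shi and Ward (2024) and Peng, Xin and Zhang (2025). Han and Li (2020) left open whether a matrix Bernstein inequality holds under functional dependence.

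We show that it does, in the same form as under independence. We consider symmetric $d\times d$ random matrices with square integrable entries, of the form

$$
X_i=h_i(\varepsilon_i,\varepsilon_{i-1},\dots),\qquad 1\le i\le n,\tag{1.2}
$$

where the $\varepsilon_i$, $i\in\mathbb Z$, are independent and the measurable maps $h_i$ may vary with $i$.

Section 2 states the inequality and examines its sharpness. Section 3 treats Huber estimation of a mean matrix, and Section 4 treats covariance and precision matrices. Complete proofs are in the Supplementary Material below.

The proof bounds each block sum, in the semidefinite order, by an increment of the logarithm of a positive definite process. This process combines the corrector of Gordin (1969) with a quadratic Lyapunov term. The use of its logarithm is modeled on the functional of Donsker and Varadhan (1975), and we apply Lieb's theorem as in Tropp (2012). The new ingredients are the construction of the process and the one-step inequality (S.8).

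We write $\mathbb S_d$ for the real symmetric $d\times d$ matrices, $\preceq$ for the semidefinite order, $\|A\|$ for the spectral norm and $|z|$ for the Euclidean norm. Real functions act on $\mathbb S_d$ through eigenvalues. For a real random variable, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Numerical constants have not been optimized.

## 2. Matrix Bernstein-type Inequality under Dependence

Let $S_m=X_1+\dots+X_m$. For independent centered $X_i\in\mathbb S_d$ with $\lambda_{\max}(X_i)\le M$, Tropp (2012) showed that

$$
\mathbb P\{\lambda_{\max}(S_n)\ge x\}\le d\exp\Big\{-\frac{x^2}{2\|\sum_i\mathbb EX_i^2\|+2Mx/3}\Big\}.\tag{2.1}
$$

For the process (1.2), let $X_{i,\{l\}}$ denote $X_i$ with $\varepsilon_l$ replaced by an independent copy. Define the dependence matrices

$$
\mathcal V_k=\frac1n\sum_{i=1}^n\mathbb E\big(X_i-X_{i,\{i-k\}}\big)^2,\qquad k\ge0.
$$

Fix numbers $\delta_k\ge0$ and $r>0$ such that

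$$
\|\mathcal V_k\|\le\delta_k^2,\qquad \operatorname{tr}\mathcal V_k\le r\delta_k^2\qquad\text{for all }k\ge0.\tag{2.2}
$$

One can always take $\delta_k=\|\mathcal V_k\|^{1/2}$ and $r=d$. For a real stationary process, this $\delta_k$ is the dependence measure of Wu (2005).

The norm in (2.2) is taken after the expectation, which matters in high dimension. For example, if $\mathbf x,\mathbf x'$ are independent $N(0,I_p)$ vectors and $D=\mathbf x\mathbf x^\top-\mathbf x'\mathbf x'^\top$, then $\|\mathbb ED^2\|$ has order $p$, while $\mathbb E\|D\|^2$ has order $p^2$.

**Theorem 1.** *Let $(X_i)$ satisfy (1.2) and (2.2), with $\mathbb EX_i=0$ and $\lambda_{\max}(X_i)\le M$ for some $M>0$. Suppose that, for some $\gamma\in(0,1]$,*

$$
0<\Theta:=\sum_{k\ge0}e^{\gamma k}\delta_k<\infty.
$$

*(i) For $0<t\le\gamma/(16M)$, we have $\mathbb E\operatorname{tr}e^{tS_n}\le d\exp(640\,n\Theta^2t^2)$. Consequently, for $x>0$,*

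$$
\mathbb P\{\lambda_{\max}(S_n)\ge x\}\le d\exp\Big\{-\frac{x^2}{2560\,n\Theta^2+32Mx/\gamma}\Big\}.\tag{2.3}
$$

*(ii) For $u\ge1$,*

$$
\mathbb P\Big\{\max_{m\le n}\lambda_{\max}(S_m)>74\,\Theta\sqrt{nu}+\frac{36Mu}{\gamma}\Big\}\le re^{-u}.\tag{2.4}
$$

**Remark 1 (Special cases).** If $X_i=h_i(\varepsilon_i)$, we may take $\gamma=1$ and $n\Theta^2=2\|\sum_i\mathbb EX_i^2\|$. Thus Theorem 1 contains (2.1) and its effective rank version, up to absolute constants.

In the setting of (1.1), take $d=1$ and $\gamma=(1-\rho)/4$, so that $\rho\le e^{-4\gamma}$. Summation by parts gives

$$
\Theta\le\|X_\cdot\|_2\Big\{1+(1-e^{-\gamma})\sum_{m\ge1}e^{-3\gamma m}\Big\}\le\tfrac43\|X_\cdot\|_2 .
$$

The denominator in (1.1) can therefore be replaced by $4552\,n\|X_\cdot\|_2^2+128Mx/(1-\rho)$. The factor $(\log n)^2$ and the term $M^2$ disappear, the variance constant no longer depends on $\rho$, and only $X_i\le M$ is needed.

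Applying the scalar case on a net of the unit sphere would give a prefactor exponential in $d$, in place of $d$ or $r$.

**Remark 2 (Sharpness of Theorem 1).** The variance term and the dimensional prefactor are needed already for independent summands (Tropp (2012)). To examine the linear term, let $\varepsilon_i$ be i.i.d. Bernoulli$(q)$, and let $X_i$ be the centered version of $\max(\varepsilon_i,\dots,\varepsilon_{i-m+1})$. Assume $2m\le n$ and $nq\le1/2$. We can take $M=1$ and $\delta_k=\sqrt{2q}\,\mathbf 1\{k<m\}$. If $\varepsilon_l=1$ for some $1\le l\le n-m+1$, then $S_n\ge m-nmq\ge m/2$. Hence

$$
\mathbb P(S_n\ge m/2)\ge1-e^{-nq/2}\ge nq/4.\tag{2.5}
$$

Choose $nq=e^{-2\gamma m}/2$, so that $n\Theta^2\le\gamma^{-2}$. For $x=m/2\ge1/\gamma$, (2.5) and (2.3) give

$$
e^{-4\gamma x}/8\le\mathbb P(S_n\ge x)\le e^{-\gamma x/2592}.
$$

The order $Mx/\gamma$ in (2.3) is thus optimal, uniformly in $\gamma$.

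The inequalities for mixing matrices cited in Section 1 use the variances of partial sums, which can be much smaller than $n\Theta^2$. Our proof also gives a bound of that kind.

**Corollary 1.** *Under the conditions of Theorem 1, let $0<\nu\le\Theta$ satisfy $\|\mathbb E(\sum_{i\in J}X_i)^2\|\le\nu^2|J|$ for every interval $J\subset\{1,\dots,n\}$. Then, for $u\ge1$,*

$$
\mathbb P\Big\{\max_{m\le n}\lambda_{\max}(S_m)>111\,\nu\sqrt{nu}+\frac{18Mu}{\gamma}\Big(4+\log\frac\Theta\nu\Big)\Big\}\le de^{-u}.
$$

Because its constants do not depend on $\gamma$, Theorem 1 also yields bounds without geometric decay.

**Corollary 2.** *Let $(X_i)$ satisfy (1.2) and (2.2), with $\mathbb EX_i=0$ and $\lambda_{\max}(X_i)\le M$. For $K\ge0$ and $\gamma\in(0,1]$, put $\Theta_K=\sum_{k\le K}e^{\gamma k}\delta_k$. Then, for $x>0$,*

$$
\mathbb P\{\lambda_{\max}(S_n)\ge2x\}\le d\exp\Big\{-\frac{x^2}{2560\,n\Theta_K^2+32Mx/\gamma}\Big\}+\frac{dn}{2x^2}\Big(\sum_{k>K}\delta_k\Big)^2.\tag{2.6}
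$$

*In particular, let $M=1$ and $\delta_k=\delta_0(k+1)^{-\alpha}$, with $\alpha>1$ and $n\delta_0^2\ge1$. Then, with constants depending only on $\alpha$,*

$$
\mathbb P\{\lambda_{\max}(S_n)\ge2x\}\le C_\alpha d\Big\{\exp\Big(-\frac{c_\alpha x^2}{n\delta_0^2}\Big)+\frac{n\delta_0^2}{x^{2\alpha}}\Big\}.\tag{2.7}
$$

Taking $q=\delta_0^2m^{-2\alpha}/2$ in (2.5) shows that the polynomial term in (2.7) has the correct order when $d=1$.

## 3. Robust Estimation of Mean Matrices and Vectors

We now drop boundedness. Suppose we observe $A_i=\mu_A+X_i$, where $\mu_A\in\mathbb S_d$ is unknown and the $X_i$ are centered. The matrix Huber estimator is a solution $\theta\in\mathbb S_d$ of

$$
\sum_{i=1}^n\varphi_\kappa(A_i-\theta)=0.\tag{3.1}
$$

Let $\ell_\kappa$ be the Huber loss, so that $\ell_\kappa'=\varphi_\kappa$. The solutions of (3.1) are the minimizers of the convex, differentiable and coercive function $\theta\mapsto\sum_i\operatorname{tr}\ell_\kappa(A_i-\theta)$. They therefore form a nonempty convex set. For independent data, estimators of this type are due to Minsker (2018) and Minsker and Wei (2020).

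**Theorem 2.** *Let $(X_i)$ be centered and satisfy (1.2) and (2.2). Let $\gamma\in(0,1]$ and $\sigma>0$ satisfy*

$$
\frac1\gamma\sum_{k\ge0}e^{2\gamma k}\delta_k^2\le\sigma^2.
$$

*Let $u\ge1$, $n\ge3000u/\gamma$ and $\kappa=\gamma\sigma\sqrt{2n/u}$. Then, with probability at least $1-2re^{-u}$, every solution $\hat\mu_A$ of (3.1) satisfies*

$$
\|\hat\mu_A-\mu_A\|\le420\,\sigma\sqrt{u/n}.
$$

**Remark 3.** The dependence condition concerns the observations themselves. We do not need to control the dependence matrices of the truncated process $\varphi_\kappa(X_i)$. For a scalar AR(1) process with coefficient $\rho\in(0,1)$, the choice $\gamma=(1-\rho)/2$ allows $\sigma^2$ to be four times the long-run variance, whatever the value of $\rho$.

**Remark 4.** Let $\|\mathbf x_\cdot\|_2$ be the maximum of $\|X_\cdot\|_2$ over the coordinates of a stationary process in $\mathbb R^p$, $p\ge3$. By Remark 1, Theorem 2 applies to each coordinate with $\gamma=(1-\rho)/4$ and $\sigma=3\|\mathbf x_\cdot\|_2/\sqrt{1-\rho}$. Take $u=(1+a)\log p$ with $a>0$, and assume $n\ge3000u/\gamma$. Then the coordinatewise Huber estimator satisfies

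$$
\max_{j\le p}|\hat\mu_j-\mu_j|\le1260\,\|\mathbf x_\cdot\|_2\sqrt{\frac{(1+a)\log p}{(1-\rho)n}}
$$

with probability at least $1-2p^{-a}$. This removes the factor $\log n$ from Theorem 2 of Zhang (2021). We do not consider the case of infinite variance treated there.

## 4. Robust Estimation of Covariance and Precision Matrices

Let $\mathbf x_i=\mathbf h(\varepsilon_i,\varepsilon_{i-1},\dots)\in\mathbb R^p$, with i.i.d. innovations, mean $\mu$ and covariance matrix $\Sigma$.

**Assumption 1.** There are $\rho\in(0,1)$ and a nonzero $\Lambda\succeq0$ such that, for all $w\in\mathbb R^p$ and $k\ge0$,

$$
\|w^\top\mathbf x_i\|_4^2\le w^\top\Lambda w,\qquad\|w^\top(\mathbf x_i-\mathbf x_{i,\{i-k\}})\|_4^2\le\rho^{2k}\,w^\top\Lambda w.
$$

**Example 1 (Linear processes).** Let $\mathbf x_i=\sum_{k\ge0}T_k\varepsilon_{i-k}$, where the coordinates of the innovations are i.i.d. with mean zero, variance one and fourth moment $m_4$. A linear combination of these coordinates has squared $L^4$ norm at most $c=(3\vee m_4)^{1/2}$ times its variance. If $T_kT_k^\top\preceq\rho^{2k}\Lambda_0$ for all $k$, Assumption 1 therefore holds with $\Lambda=4c\Lambda_0/(1-\rho^2)$.

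Let $\hat\mu$ be the upper right block of a solution of (3.1) with parameter $\kappa_1$ and

$$
A_i=\begin{pmatrix}0&\mathbf x_i\\ \mathbf x_i^\top&0\end{pmatrix}.
$$

Let $\hat M$ solve (3.1) with parameter $\kappa_2$ and $A_i=\mathbf x_i\mathbf x_i^\top$. Set $\hat\Sigma=\hat M-\hat\mu\hat\mu^\top$ and $r_\Lambda=\operatorname{tr}\Lambda/\|\Lambda\|$.

**Corollary 3.** *Let Assumption 1 hold, $u\ge1$ and $n\ge6000u/(1-\rho)$. Put*

$$
\kappa_1=\sqrt{\frac{n\operatorname{tr}\Lambda}{u}},\qquad\kappa_2=2\|\Lambda\|^{1/2}\kappa_1,\qquad\epsilon_n=\frac1{1-\rho}\sqrt{\frac{r_\Lambda u}{n}}.
$$

*There is an absolute constant $C$ such that, with probability at least $1-6r_\Lambda e^{-u}$,*

$$
\|\hat\Sigma-\Sigma\|\le\Delta_n:=C\|\Lambda\|(\epsilon_n+\epsilon_n^2).
$$

*If $\Omega=\Sigma^{-1}$ exists and $\|\Omega\|\Delta_n\le1/2$, then $\|\hat\Sigma^{-1}-\Omega\|\le2\|\Omega\|^2\Delta_n$ on the same event.*

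**Remark 5.** For fixed $\rho$, the rate is $\|\Lambda\|\sqrt{r_\Lambda\log(2r_\Lambda)/n}$. It requires no sparsity and does not involve $p$ explicitly. When $\Lambda$ is a constant multiple of $\Sigma$, it matches the rate of Minsker and Wei (2020) for independent data. In that setting, other estimators also avoid the factor $\log r_\Lambda$ (Oliveira and Rico (2024)). Dimension-free bounds under a different dependence condition were obtained by Nakakita, Alquier and Imaizumi (2024).

## Supplementary Material

### S1. Matrix inequalities

We use that $\operatorname{tr}\exp$ is monotone for $\preceq$ and that inversion reverses the order of positive definite matrices. Convexity of $A\mapsto|Az|^2$ gives, for symmetric matrices and weights $c_a>0$,

$$
\Big(\sum_aA_a\Big)^2\preceq\Big(\sum_ac_a^{-1}\Big)\sum_ac_aA_a^2,\qquad\{\mathbb E(A\mid\mathcal G)\}^2\preceq\mathbb E(A^2\mid\mathcal G).\tag{S.1}
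$$

We also use the following result.

**Lieb's theorem** (Lieb (1973), Theorem 6). *For each $H\in\mathbb S_d$, the map $A\mapsto\operatorname{tr}\exp(H+\log A)$ is concave on the positive definite matrices.*

**Lemma 1.** *Let $\Phi,\Phi'\succ0$, $F=\Phi-I$, $z\in\mathbb R^d$ and $w_s=s(sI+F)^{-1}z$ for $s\ge1$. Then*

$$
z^\top(\log\Phi-\log\Phi')z\ge\int_1^\infty w_s^\top(\Phi-\Phi')w_s\,\frac{ds}{s^2}.
$$

*Proof.* We have $\log\Phi-\log\Phi'=\int_0^\infty\{(\Phi'+tI)^{-1}-(\Phi+tI)^{-1}\}\,dt$. For $A,B\succ0$,

$$
B^{-1}-A^{-1}-A^{-1}(A-B)A^{-1}=(B^{-1}-A^{-1})B(B^{-1}-A^{-1})\succeq0.
$$

Apply this with $A=\Phi+tI$ and $B=\Phi'+tI$, and put $s=1+t$. ∎

**Lemma 2.** *For $A\in\mathbb S_d$, $\kappa>0$ and $w,b\in\mathbb R^d$,*

$$
(w+b)^\top\varphi_\kappa(A)(w+b)\le w^\top(A+A^2/\kappa)w+2\kappa|b|^2.
$$

*Proof.* Put $B=\varphi_\kappa(A)$. Then $2b^\top Bw\le|Bw|^2/\kappa+\kappa|b|^2$ and $b^\top Bb\le\kappa|b|^2$. Finally, $B+B^2/\kappa\preceq A+A^2/\kappa$, as one checks for eigenvalues in each of $(-\infty,-\kappa)$, $[-\kappa,\kappa]$ and $(\kappa,\infty)$. ∎

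### S2. The main estimate

Let $\xi_1,\dots,\xi_N$ be independent. For $1\le l\le j\le N$, let $D_{lj},R_{lj}\in\mathbb S_d$ be integrable functions of $(\xi_l,\dots,\xi_j)$ with $\mathbb ED_{lj}=0$ and $D_{lj}^2\preceq R_{lj}$. Put

$$
Z_j=\sum_{l\le j}D_{lj},\quad U_j=\sum_{l\le j}2^{j-l}R_{lj},\quad\Gamma_j=\sum_{l\le j}8^{j-l}\,\mathbb ER_{lj},\quad V=\sum_{j=1}^N\Gamma_j.
$$

Fix $\tau>0$. At a given sample point, call $Y_1,\dots,Y_N\in\mathbb S_d$ *admissible* if, for every $j$,

$$
(w+b)^\top Y_j(w+b)\le w^\top(Z_j+2U_j/\tau)w+2\tau|b|^2\qquad\text{for all }w,b\in\mathbb R^d.\tag{S.2}
$$

**Proposition 1.** *(a) If the random matrices $Y_j$ are almost surely admissible, then*

$$
\mathbb E\operatorname{tr}\exp\Big(\frac1{8\tau}\sum_{j=1}^NY_j\Big)\le d\exp\Big(\frac{5\|V\|}{2\tau^2}\Big).
$$

*(b) Suppose $\|V\|\le v$, $\operatorname{tr}V\le rv$, $u\ge1$ and $\tau^2\ge v/u$. There is an event of probability at least $1-re^{-u}$ on which, for all admissible sequences and all $k\le N$,*

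$$
\lambda_{\max}\Big(\sum_{j\le k}Y_j\Big)\le\frac{20v}{\tau}+17\tau u.
$$

*Proof.* Dividing $D_{lj}$ and $Y_j$ by $8\tau$, and $R_{lj}$ and $v$ by $64\tau^2$, we may assume $\tau=1/8$. Write $\mathbb E_j=\mathbb E(\cdot\mid\xi_1,\dots,\xi_j)$, with $\mathbb E_0=\mathbb E$.

*Step 1: a positive definite process.* Let $Q_j$ be the spectral projection of the deterministic matrix $\Gamma_j$ for the interval $[0,1/640]$, and let $P_j=I-Q_j$. For $1\le j\le N+1$, define

$$
G_j=\sum_{l\le j\le i}Q_i(\mathbb E_jD_{li})Q_i,\qquad\Psi_j=32\sum_{l\le j\le i}2^{j-l}4^{i-j}\,Q_i(\mathbb E_jR_{li})Q_i,
$$

$$
B_j=32\sum_{i\ge j}4^{i-j}\,Q_i(\mathbb ER_{ji})Q_i,\qquad\Phi_j=I+G_j+\Psi_j.
$$

Here $l$ and $i$ range over $\{1,\dots,N\}$, so $\Phi_{N+1}=I$ and $B_{N+1}=0$. Since $\|Q_i(\mathbb ER_{ji})Q_i\|\le8^{-(i-j)}/640$, we have

$$
0\preceq B_j\preceq I/10.\tag{S.3}
$$

Moreover, $2\sum_jB_j\preceq64\sum_jQ_j\Gamma_jQ_j$ and $P_j/4\preceq160P_j\Gamma_jP_j$. As $\Gamma_j=Q_j\Gamma_jQ_j+P_j\Gamma_jP_j$, it follows that

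$$
\sum_{j=1}^N(P_j/4+2B_j)\preceq160V.\tag{S.4}
$$

By (S.1), $\{Q_i(\mathbb E_jD_{li})Q_i\}^2\preceq Q_i(\mathbb E_jD_{li})^2Q_i\preceq Q_i(\mathbb E_jR_{li})Q_i$. The reciprocals of the weights in $\Psi_j$ sum to at most $\frac1{32}\cdot2\cdot\frac43=\frac1{12}$. Hence $12G_j^2\preceq\Psi_j$, and

$$
\Phi_j\succeq I+G_j+12G_j^2\succeq\tfrac{47}{48}I.\tag{S.5}
$$

Since $(1+y+y^2)(1-y+y^2)\ge1$ for real $y$, we also have $\Phi_j^{-1}\preceq(I+G_j+G_j^2)^{-1}\preceq I-G_j+G_j^2$. Therefore

$$
(\Phi_j-I)^2\Phi_j^{-1}=\Phi_j+\Phi_j^{-1}-2I\preceq\Psi_j+G_j^2\preceq\tfrac{13}{12}\Psi_j.\tag{S.6}
$$

*Step 2: the drift.* The matrices $D_{j+1,i}$ and $R_{j+1,i}$ are independent of $\xi_1,\dots,\xi_j$, whereas $D_{lj}$ and $R_{lj}$ are functions of them. Thus, for $1\le j\le N$,

$$
\mathbb E_jG_{j+1}=G_j-Q_jZ_jQ_j,\qquad\mathbb E_j\Psi_{j+1}=\tfrac12(\Psi_j-32Q_jU_jQ_j)+B_{j+1}.
$$

Consequently,

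$$
\Phi_j-\mathbb E_j\Phi_{j+1}=Q_j(Z_j+16U_j)Q_j+\tfrac12\Psi_j-B_{j+1}.\tag{S.7}
$$

Note also that $\mathbb E\Phi_1=I+B_1$.

*Step 3: the one-step inequality.* We claim that every admissible sequence satisfies

$$
Y_j\preceq\log\Phi_j-\log\mathbb E_j\Phi_{j+1}+P_j/4+2B_{j+1}.\tag{S.8}
$$

Fix $z\in\mathbb R^d$. Put $F=\Phi_j-I$, $\eta=|F\Phi_j^{-1}z|^2$ and, for $s\ge1$,

$$
w_s=s(sI+F)^{-1}z,\qquad b_s=z-w_s=F(sI+F)^{-1}z.
$$

Each eigenvalue $f$ of $F$ satisfies $s+f\ge1+f>0$, so $|b_s|^2\le\eta$. We estimate the three terms of (S.7) at $w_s$.

For the first term, apply (S.2) with $w=Q_jw_s$ and $b=z-Q_jw_s=P_jz+Q_jb_s$. Since $|b|^2\le z^\top P_jz+\eta$,

$$
w_s^\top Q_j(Z_j+16U_j)Q_jw_s\ge z^\top(Y_j-P_j/4)z-\eta/4.
$$

For the second term, (S.6) and $\int_1^\infty(sI+F)^{-2}ds=\Phi_j^{-1}$ give

$$
\frac12\int_1^\infty w_s^\top\Psi_jw_s\,\frac{ds}{s^2}\ge\frac6{13}\,z^\top F^2\Phi_j^{-2}z=\frac6{13}\eta.
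$$

For the third term, (S.3) gives

$$
w_s^\top B_{j+1}w_s\le2z^\top B_{j+1}z+2b_s^\top B_{j+1}b_s\le2z^\top B_{j+1}z+\eta/5.
$$

The measure $ds/s^2$ has mass one on $[1,\infty)$. Lemma 1 now yields

$$
z^\top(\log\Phi_j-\log\mathbb E_j\Phi_{j+1})z\ge z^\top(Y_j-P_j/4-2B_{j+1})z+\Big(\frac6{13}-\frac14-\frac15\Big)\eta.
$$

The coefficient of $\eta$ is positive, which proves (S.8).

*Step 4: summation.* Let $W_0=0$ and $W_k=\sum_{j\le k}(\log\Phi_j-\log\mathbb E_{j-1}\Phi_j)$. These matrices do not depend on the $Y_j$. They are integrable, by (S.5) and $\log A\preceq A-I$. Summing (S.8) gives

$$
\sum_{j\le k}Y_j\preceq W_k+\log\mathbb E\Phi_1-\log\mathbb E_k\Phi_{k+1}+\sum_{j\le k}(P_j/4+2B_{j+1}).
$$

Using $\log\mathbb E\Phi_1\preceq B_1$, (S.4), (S.5) and $\Phi_{N+1}=I$, we obtain

$$
\sum_{j\le k}Y_j\preceq W_k+160V+\tfrac1{47}\mathbf 1\{k<N\}I.\tag{S.9}
$$

Apply Lieb's theorem with $H=W_{j-1}-\log\mathbb E_{j-1}\Phi_j$. By the conditional Jensen inequality,

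$$
\mathbb E_{j-1}\operatorname{tr}e^{W_j}\le\operatorname{tr}e^{W_{j-1}}.\tag{S.10}
$$

Hence $\mathbb E\operatorname{tr}e^{W_N}\le d$. Together with (S.9), this proves (a).

*Step 5: the effective rank.* Following Hsu, Kakade and Zhang (2012) and Minsker (2017), let $g(y)=e^y-1-y\ge0$. By $\log A\preceq A-I$ and (S.6),

$$
-\mathbb E_{j-1}\operatorname{tr}(W_j-W_{j-1})\le\mathbb E_{j-1}\operatorname{tr}(\Phi_j+\Phi_j^{-1}-2I)\le\tfrac{13}{12}\mathbb E_{j-1}\operatorname{tr}\Psi_j.
$$

With (S.10), this gives

$$
\mathbb E_{j-1}\operatorname{tr}g(W_j)\le\operatorname{tr}g(W_{j-1})+\tfrac{13}{12}\mathbb E_{j-1}\operatorname{tr}\Psi_j.
$$

Since $\sum_{j=l}^i2^{j-l}4^{i-j}\le8^{i-l}$, we have $\sum_j\mathbb E\operatorname{tr}\Psi_j\le32\operatorname{tr}V$. Also $v\le\tau^2u=u/64$. Every stopping time $T\le N$ therefore satisfies

$$
\mathbb E\operatorname{tr}g(W_T)\le35rv\le ru.
$$

Let $T$ be the first $k$ with $\lambda_{\max}(W_k)\ge2u$, or $N$ if there is none. Comparing power series shows that $g(2u)\ge ue^u$ for $u\ge1$. Thus

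$$
\mathbb P\Big\{\max_{k\le N}\lambda_{\max}(W_k)\ge2u\Big\}\le\frac{ru}{g(2u)}\le re^{-u}.
$$

Outside this event, (S.9) bounds $\lambda_{\max}(\sum_{j\le k}Y_j)$ by $2u+160v+1/47\le160v+17u/8$. This is (b) for $\tau=1/8$. ∎

### S3. Proofs for Section 2

**Proof of Theorem 1.** We start from the decomposition into finitely dependent terms used by Liu, Xiao and Wu (2013). Let $\mathcal H_l=\sigma(\varepsilon_l,\varepsilon_{l+1},\dots)$ and

$$
\Delta_{ik}=\mathbb E(X_i\mid\mathcal H_{i-k})-\mathbb E(X_i\mid\mathcal H_{i-k+1}).
$$

Each $\Delta_{ik}$ is a centered function of $\varepsilon_{i-k},\dots,\varepsilon_i$, and $X_i=\sum_{k\ge0}\Delta_{ik}$ in $L^2$. Because the $\mathcal H_l$ are nested, $\mathbb E\Delta_{ik}\Delta_{i'k'}=0$ whenever $i-k\ne i'-k'$.

The matrix $\Delta_{ik}$ is the conditional expectation, given $\mathcal H_{i-k}$, of $X_i-\mathbb E(X_i\mid\varepsilon_l,\,l\ne i-k)$. The latter has expected square $\frac12\mathbb E(X_i-X_{i,\{i-k\}})^2$. By (S.1),

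$$
\sum_{i=1}^n\mathbb E\Delta_{ik}^2\preceq\frac n2\mathcal V_k.\tag{S.11}
$$

For a block length $L\ge1$, put $\beta(i)=\max(1,\lceil i/L\rceil)$ for $i\in\mathbb Z$, and $N=\beta(n)$. Let $\xi_j=(\varepsilon_i:\beta(i)=j)$, so that $\xi_1$ includes the infinite past. Let $J_j=\{1\le i\le n:\beta(i)=j\}$, and define

$$
X_i^{(l)}=\sum_{k\ge0:\,\beta(i-k)=l}\Delta_{ik},\qquad D_{lj}=\sum_{i\in J_j}X_i^{(l)}.\tag{S.12}
$$

Then $D_{lj}$ is a centered function of $\xi_l,\dots,\xi_j$, and $Z_j=\sum_{i\in J_j}X_i$.

Choose $L=\lfloor2/\gamma\rfloor$, so that $4/(3\gamma)\le L\le2/\gamma$. Since $\beta(i)-\beta(i-k)\le1+k/L$,

$$
8^{\beta(i)-\beta(i-k)}\le8e^{2\gamma k}.\tag{S.13}
$$

Take $R_{lj}=D_{lj}^2$. Let $\pi_k=e^{\gamma k}\delta_k/\Theta$, omitting lags with $\delta_k=0$, for which all $\Delta_{ik}$ vanish. Apply (S.1) to the sum over $k$ in $D_{lj}$, and use orthogonality in $i$ for fixed $k$. This gives

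$$
\mathbb ED_{lj}^2\preceq\sum_k\pi_k^{-1}\sum_{i\in J_j:\,\beta(i-k)=l}\mathbb E\Delta_{ik}^2.\tag{S.14}
$$

By (S.11) and (S.13), $V\preceq4n\sum_k\pi_k^{-1}e^{2\gamma k}\mathcal V_k$. Hence $\|V\|\le v$ and $\operatorname{tr}V\le rv$, with $v=4n\Theta^2$.

If $\tau\ge LM$, then $\lambda_{\max}(Z_j)\le\tau$, so $Z_j\preceq\varphi_\tau(Z_j)$. Also $Z_j^2\preceq2U_j$ by (S.1). Lemma 2 therefore shows that $Y_j=Z_j$ is admissible.

For (i), apply Proposition 1(a) with $\tau=1/(8t)\ge2M/\gamma\ge LM$. This gives the bound on $\mathbb E\operatorname{tr}e^{tS_n}$. Markov's inequality with $t=x/(1280n\Theta^2+16Mx/\gamma)$ then gives (2.3).

For (ii), apply Proposition 1(b) with $\tau=\max(\sqrt{v/u},LM)$. With probability at least $1-re^{-u}$, we get $\lambda_{\max}(S_m)\le37\sqrt{vu}+17LMu$ at all block endpoints $m$. An incomplete block adds at most $LM\le LMu$. Since $L\le2/\gamma$, (2.4) follows. ∎

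**Proof of Corollary 1.** Repeat the preceding construction with $L=\lceil\gamma^{-1}\{3+\log(\Theta/\nu)\}\rceil$. For fixed $j$, the $D_{lj}$ are orthogonal in $l$. The terms of $V$ with $j-l\le1$ thus sum to at most $8\sum_j\mathbb EZ_j^2\preceq8n\nu^2I$.

If $j-l=m\ge2$, every lag in (S.14) satisfies $k>(m-1)L$. Hence

$$
8^m\le64^{m-1}\le e^{2\gamma k}(64e^{-2\gamma L})^{m-1}\le e^{2\gamma k}\nu^2/\Theta^2.
$$

By (S.14) and (S.11), these terms contribute at most $n\nu^2/2$ to $\|V\|$. Now conclude as in part (ii) of Theorem 1, with $v=9n\nu^2$, $r=d$ and $L\le\gamma^{-1}\{4+\log(\Theta/\nu)\}$. ∎

**Proof of Corollary 2.** The matrices $\mathbb E(X_i\mid\mathcal H_{i-K})$ are centered and bounded above by $MI$. By (S.1), their dependence matrices are at most $\mathcal V_k$ for $k\le K$, and they vanish for $k>K$. Applying (2.3) to them gives the first term of (2.6); if $\Theta_K=0$, they are all zero.

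The remainder is $\sum_{k>K}\sum_i\Delta_{ik}$. By orthogonality in $i$ and (S.11), its Frobenius norm has $L^2$ norm at most $\sqrt{dn/2}\sum_{k>K}\delta_k$. Chebyshev's inequality gives the second term.

For (2.7), let $a=\min\{1,(\alpha-1)/2\}$ and $c=a/(128\alpha)$. Enlarging $C_\alpha$, we may assume $cx\ge1$. Take $K=\lfloor cx\rfloor$ and $\gamma=aK^{-1}\log(K+1)$. Concavity of the logarithm gives $e^{\gamma k}\le(k+1)^a$ for $k\le K$, so $\Theta_K\le C_\alpha\delta_0$. The exponential in (2.6) is at most

$$
\exp\{-x^2/(5120n\Theta_K^2)\}+e^{-\gamma x/64},
$$

and $e^{-\gamma x/64}\le(K+1)^{-2\alpha}\le(cx)^{-2\alpha}$. Finally, $\sum_{k>K}\delta_k\le C_\alpha\delta_0x^{1-\alpha}$. Since $n\delta_0^2\ge1$, (2.7) follows. ∎

### S4. Proofs for Sections 3 and 4

**Proof of Theorem 2.** Let $\epsilon=420\sigma\sqrt{u/n}$. The condition on $n$ gives $\epsilon<\kappa/10$. Let $\Xi\in\mathbb S_d$ with $\|\Xi\|\le\epsilon$, and let $z=w+b$. Then

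$$
w^\top\Xi w\le z^\top\Xi z+\frac{\epsilon^2}{\kappa}|z|^2+(\kappa+\epsilon)|b|^2,\qquad|(X_i+\Xi)w|^2\le2|X_iw|^2+4\epsilon^2(|z|^2+|b|^2).
$$

Inserting these bounds in Lemma 2 gives

$$
z^\top\Big\{\varphi_\kappa(X_i+\Xi)-\Xi-\frac{5\epsilon^2}{\kappa}I\Big\}z\le w^\top\Big(X_i+\frac{2X_i^2}{\kappa}\Big)w+4\kappa|b|^2.\tag{S.15}
$$

Use the decomposition (S.12) with $L=\lfloor2/\gamma\rfloor$, and now set

$$
R_{lj}=\frac8\gamma\sum_{i\in J_j}(X_i^{(l)})^2,\qquad\tau=\frac{4\kappa}{\gamma}.
$$

By (S.1), $D_{lj}^2\preceq R_{lj}$ and $\sum_{i\in J_j}X_i^2\preceq\gamma U_j/4$. Also $4\kappa|J_j|\le2\tau$. Summing (S.15) over $J_j$ shows that

$$
Y_j=\sum_{i\in J_j}\{\varphi_\kappa(X_i+\Xi)-\Xi-5\epsilon^2I/\kappa\}
$$

is admissible for every such $\Xi$.

Orthogonality in $k$ for fixed $i$, together with (S.11) and (S.13), gives $V\preceq(32n/\gamma)\sum_ke^{2\gamma k}\mathcal V_k$. We may thus take $v=32n\sigma^2$, and then $\tau^2=v/u$. The bound in Proposition 1(b) is $37\sqrt{vu}\le210\sigma\sqrt{nu}=n\epsilon/2$.

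Apply the same argument to $-X_i$, recalling that $\varphi_\kappa$ is odd. With probability at least $1-2re^{-u}$,

$$
\sup_{\|\Xi\|\le\epsilon}\Big\|\Xi-\frac1n\sum_{i=1}^n\varphi_\kappa(X_i+\Xi)\Big\|\le\frac{5\epsilon^2}{\kappa}+\frac\epsilon2<\epsilon.
$$

On this event, the continuous map inside the norm sends the closed ball $\{\|\Xi\|\le\epsilon\}$ into its interior. By Brouwer's theorem it has a fixed point, and no fixed point lies on the boundary. Its fixed points are exactly those $\Xi$ for which $\theta=\mu_A-\Xi$ solves (3.1). The solution set is convex, so all solutions satisfy $\|\theta-\mu_A\|<\epsilon$. ∎

**Proof of Corollary 3.** Write $\mathbf x=\mathbf x_i$ and $\mathbf x'=\mathbf x_{i,\{i-k\}}$. Applying Assumption 1 to the coordinate vectors and using Minkowski's inequality, we find

$$
\big\||\mathbf x'|\big\|_4^2\le\operatorname{tr}\Lambda,\qquad\big\||\mathbf x-\mathbf x'|\big\|_4^2\le\rho^{2k}\operatorname{tr}\Lambda.
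$$

Since $\mathbf x\mathbf x^\top-\mathbf x'\mathbf x'^\top=(\mathbf x-\mathbf x')\mathbf x^\top+\mathbf x'(\mathbf x-\mathbf x')^\top$, Hölder's inequality gives

$$
\mathbb E|(\mathbf x\mathbf x^\top-\mathbf x'\mathbf x'^\top)w|^2\le4\rho^{2k}(\operatorname{tr}\Lambda)\,w^\top\Lambda w.
$$

For $A_i=\mathbf x_i\mathbf x_i^\top$, (2.2) therefore holds with $\delta_k^2=4\rho^{2k}\|\Lambda\|\operatorname{tr}\Lambda$ and $r=r_\Lambda$.

For the block matrices defining $\hat\mu$, the squared coupling difference is block diagonal, with blocks $(\mathbf x-\mathbf x')(\mathbf x-\mathbf x')^\top$ and $|\mathbf x-\mathbf x'|^2$. Hence (2.2) holds with $\delta_k^2=\rho^{2k}\operatorname{tr}\Lambda$ and $r=2$.

Take $\gamma=(1-\rho)/2$. Then $e^{2\gamma}\le1/\rho$, so $\gamma^{-1}\sum_ke^{2\gamma k}\rho^{2k}\le2(1-\rho)^{-2}$. Apply Theorem 2 to $\hat\mu$ with $\sigma^2=2\operatorname{tr}\Lambda/(1-\rho)^2$, and to $\hat M$ with $\sigma^2=8\|\Lambda\|\operatorname{tr}\Lambda/(1-\rho)^2$. These choices produce exactly $\kappa_1$ and $\kappa_2$. With probability at least $1-(4+2r_\Lambda)e^{-u}\ge1-6r_\Lambda e^{-u}$,

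$$
|\hat\mu-\mu|\le420\sqrt2\,\|\Lambda\|^{1/2}\epsilon_n,\qquad\|\hat M-\mathbb E\mathbf x\mathbf x^\top\|\le840\sqrt2\,\|\Lambda\|\epsilon_n.
$$

Assumption 1 implies $|\mu|^2\le\|\Lambda\|$, and $\|\hat\mu\hat\mu^\top-\mu\mu^\top\|\le2|\mu||\hat\mu-\mu|+|\hat\mu-\mu|^2$. This proves the bound for $\hat\Sigma$. If $\|\Omega\|\Delta_n\le1/2$, then $\hat\Sigma$ is invertible with $\|\hat\Sigma^{-1}\|\le2\|\Omega\|$. The last claim follows from $\hat\Sigma^{-1}-\Omega=\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Omega$. ∎
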